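# Breakdown of the Extended Newton-type Method with Shortest Steps in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$, $X$ and $Y$ be real Banach spaces. We consider the generalized equation
$$0\in f(p,x)+F(x),\tag{1}$$
where $D_xf$ is Lipschitz in $x$, $F$ has closed graph, and $(f(\bar p,\cdot)+F)^{-1}$ is Lipschitz-like at a solution. The extended Newton-type method takes a step whose length is within a factor $\eta$ of the least possible, and it converges locally for every $\eta>1$. We show that the case $\eta=1$ cannot be rescued by the choice of starting point.

On every infinite-dimensional $X$ there is such an equation with no shortest step, at the parameter $\bar p$, from any nearby nonsolution. If $X$ is a Hilbert space and $\dim Y<\infty$, a first shortest step does exist from a residual set of nearby points. Yet for every nonzero continuous quadratic form $Q$ on $\ell_2$ there is a locally Lipschitz equation $Q(x)+F(x)=p$ for which, for all small $p$, no run from a nearby nonsolution makes a second step or reaches a solution. For quadratic $f$ on $\ell_2$ we determine exactly when a generic first step is guaranteed. We also obtain a Lipschitz function on $\ell_2$ on which the proximal point method never makes two consecutive steps.

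**Key–Words:** Generalized equations, Extended Newton-type method, Lipschitz-like mappings, Nearest points, Generic existence, Proximal point method.

**AMS(MOS) Subject Classifications:** 49J53, 41A65, 47H04, 65J15.

## 1 Introduction

Let $f:P\times X\to Y$ be differentiable in $x$ and let $F:X\rightrightarrows Y$ have closed graph. The Newton steps for (1) at $x$ form the closed set
$$\mathcal D_p(x)=\{d\in X:\ 0\in f(p,x)+D_xf(p,x)d+F(x+d)\}.$$
Rashid [13] studies the following rule for choosing among them.

**Algorithm 1 (Extended Newton-type method).** Fix $\eta\ge1$, $p\in P$ and $x_0\in X$. For $k=0,1,\dots$, stop if $0\in\mathcal D_p(x_k)$. Otherwise put $x_{k+1}=x_k+d_k$, where
$$d_k\in\mathcal D_p(x_k),\qquad \|d_k\|\le\eta\operatorname{dist}(0,\mathcal D_p(x_k)).$$

For $\eta=1$ the rule asks for a *shortest step*. This is Robinson's method [15] for cone inclusions in reflexive spaces, where convexity makes the minimum attained. The factor $\eta$ appears in the work of Burke and Ferris [4]. Rashid, Yu, Li and Wu [14] used it for generalized equations with Lipschitz-like inverse, and [13] adds a parameter, following Dontchev and Rockafellar [6].

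The algorithm of [13, 14] allows $\eta=1$, but the convergence theorems assume $\eta>1$. Under the single-valued localization required in [13, Theorem 14], there is only one small step near the solution, and $\eta$ plays no role there. The question of $\eta=1$ arises under the Lipschitz-like hypothesis used in [14] and announced in the abstract of [13].

Failure at a single point is easy to arrange, since the closed set $\{(1+1/n)e_n\}\subset\ell_2$ has no element of least norm. The theory of nearest points, however, suggests that such failures are exceptional. Stechkin [16] proved that a generic point of a uniformly convex Banach space has a nearest point in a given nonempty closed set. Lau [10] and Konyagin [9] identified the spaces with this property (see [3]), and Baranger [1] treated perturbed distance problems. One might therefore expect the method with $\eta=1$ to work from most starting points, at least in Hilbert space.

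Those theorems do not apply, for two reasons. The set $x+\mathcal D_p(x)$ moves with the point being projected, and the iterate $x_1$ need not be generic even when $x_0$ is. We show that each of these can stop the method everywhere near a solution.

- In Hilbert space, a first step exists generically under a compactness condition on $D_xf$, which always holds if $\dim Y<\infty$ (Theorem 6).
- Without that condition, a first step may exist at no nearby nonsolution. This happens on every infinite-dimensional Banach space (Theorem 8 and Corollary 9).
- For every nonzero continuous quadratic map on $\ell_2$ there is an $F$ that excludes a second step, for all small parameters and all nearby starting points (Theorem 12).

For quadratic maps on $\ell_2$ these results give a complete classification (Corollary 13). To our knowledge they are new.

Section 2 fixes the hypotheses and provides three lemmas. Section 3 contains the main results, and Section 4 summarizes them.

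## 2 Notations and Preliminary results

All spaces are real. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. A subset of an open set $U$ is *residual* in $U$ if it contains a dense $G_\delta$ subset of $U$. We write
$$L_{p,x}(z)=f(p,x)+D_xf(p,x)(z-x),\qquad \rho_p(x)=\operatorname{dist}(0,\mathcal D_p(x)).$$

**Definition 1** *Equation (1) is regular at $(\bar p,\bar x)$ if the following hold.*

*(H1) Near $(\bar p,\bar x)$, the maps $f$ and $D_xf$ are continuous, and $D_xf(p,\cdot)$ is Lipschitz with a constant $\gamma$ independent of $p$.*

*(H2) The graph of $F$ is closed, $H:=f(\bar p,\cdot)+F$ satisfies $0\in H(\bar x)$, and $H^{-1}$ is Lipschitz-like at $(0,\bar x)$. That is, there are $a,M>0$ such that for $y,y'\in\mathbb B_a(0)$ and $z\in H^{-1}(y)\cap\mathbb B_a(\bar x)$, some $z'\in H^{-1}(y')$ satisfies $\|z'-z\|\le M\|y'-y\|$.*

Our counterexamples also satisfy the following additional conditions, which are imposed in [13].

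*(H3) The map $f$ is Lipschitz in $p$ uniformly in $x$, $\bar x\in\operatorname{int}\operatorname{dom}F$, and $\operatorname{dist}(0,f(p,x)+F(x))\to0$ as $(p,x)\to(\bar p,\bar x)$.*

The first lemma is a standard perturbation result; compare [5].

**Lemma 2** *If (1) is regular, there are $r,\kappa>0$ with the following property. Let $p\in\mathbb B_r(\bar p)$, let $x,z\in\mathbb B_r(\bar x)$, and let $y\in L_{p,x}(z)+F(z)$ with $\|y\|\le r$. Then some $z'\in x+\mathcal D_p(x)$ satisfies $\|z'-z\|\le\kappa\|y\|$.*

**Proof:** Put $g=L_{p,x}-f(\bar p,\cdot)$. Choose $b\in(0,a]$ so that (H1) holds on $\mathbb B_b(\bar p)\times\mathbb B_b(\bar x)$ and, for $(p,x)$ in this set, $g$ has norm at most $a/2$ and Lipschitz constant at most $1/(2M)$ on $\mathbb B_b(\bar x)$. Let $r=\min\{a/2,\,b/(1+2M)\}$.

Starting from $z_0=z\in H^{-1}(y-g(z_0))$, condition (H2) gives successively
$$z_{j+1}\in H^{-1}(-g(z_j)),\qquad \|z_{j+1}-z_j\|\le2^{-j}M\|y\|.$$
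These points stay in $\mathbb B_b(\bar x)$. Since the graph of $F$ is closed, their limit has the required property with $\kappa=2M$. ∎

**Remark 3** Taking $z=\bar x$ and $y=L_{p,x}(\bar x)-f(\bar p,\bar x)$ shows that $\rho_p(x)\to0$ as $(p,x)\to(\bar p,\bar x)$. Taking $x=z=x_{k+1}$ and $y=f(p,x_{k+1})-L_{p,x_k}(x_{k+1})$ gives
$$\|d_{k+1}\|\le\tfrac12\eta\kappa\gamma\|d_k\|^2 .$$
Thus, as in [14], a run that starts close enough stops at a solution or converges quadratically to one, provided its steps exist. They exist if $\eta>1$ or $\dim X<\infty$.

We use the following consequence of a theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2, Theorem 2.7].

**Lemma 4** *Let $\varphi$ be a Lipschitz map from a ball $V$ of a Hilbert space into a finite-dimensional normed space, and let $\theta>0$. There are a ball $\mathbb B_t(x)\subset V$, $t>0$, and a bounded linear map $T$ such that*
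$$\|\varphi(x+w)-\varphi(x)-Tw\|\le\theta t\qquad(\|w\|\le t).$$

The next lemma builds a net that looks like the set $\{(1+1/n)e_n\}$ from each of its own points.

**Lemma 5** *Let $W$ be a separable infinite-dimensional Hilbert space. Let $N(w)=\|Tw\|$, where $T$ is a compact operator from $W$ into a Hilbert space and $\|T\|\le1$. There are disjoint sets $K^+,K^-\subset\mathbb R\oplus W$, with union $K$, such that:*

*(i) $\|w-w'\|^2>1+N(w-w')$ for distinct $(a,w),(a',w')\in K$;*

*(ii) every closed ball of radius $3$ meets both $K^+$ and $K^-$;*

*(iii) for $(a,w)\in K$, $b\in\mathbb R$ and either sign $s$, there are $(a_n,w_n)\in K^s$ with $a_n\to b$, $\|w_n-w\|\to1$ and $N(w_n-w)\to0$.*

**Proof:** We add points one at a time, preserving (i). There are two kinds of task.

A task of the first kind consists of a sign and a point $(a,w)$ from a fixed countable dense set. Choose a unit vector $u\in W$ orthogonal to $w$ and to the $W$-components of all earlier points. Add $(a,w+2u)$ with the given sign. Its $W$-component has distance $R\ge2$ from each earlier one, and $R^2>1+R$, so (i) persists.

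A task of the second kind consists of a sign, a point $(a,w)$ already chosen, a rational $b$ and an integer $n\ge1$. Since $T$ is compact, there is a unit vector $u$ orthogonal to all earlier $W$-components with $N(u)<1/(2n)$. Add $(b,\tilde w)$ with the given sign, where $\tilde w=w+(1+1/n)u$.

For an earlier component $w'$, the number $\|w-w'\|$ is either $0$ or greater than $1$, so $N(w-w')\le\|w-w'\|^2$. Hence
$$\|\tilde w-w'\|^2\ge\|w-w'\|^2+1+\frac2n>1+N(\tilde w-w'),$$
and (i) persists.

Each new point creates countably many tasks, so a diagonal enumeration performs them all. Tasks of the first kind give (ii), and those of the second kind give (iii). ∎

A *quadratic map* is a map $q(x)=B(x,x)$ with $B:X\times X\to Y$ bounded, bilinear and symmetric. Our examples have $P=Y$, $(\bar p,\bar x)=(0,0)$, and
$$f(p,x)=q(x)-p,\qquad F=H-q,\tag{2}$$
for a mapping $H$ with closed graph. Expanding $q(x+d)$ gives
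$$\mathcal D_p(x)=\{d:\ p+q(d)\in H(x+d)\}.\tag{3}$$
An affine term in $x$ can be moved between $f$ and $F$ without changing the steps, so nothing is lost by omitting it from $f$.

## 3 Analysis of the Extended Newton-type method with $\eta=1$

### 3.1 Generic existence of the first step

We begin with a Stechkin-type theorem for the moving sets $x+\mathcal D_p(x)$. The proof measures the noncompactness of the set of almost shortest steps, a device going back to Furi and Vignoli [7]. It shows that an arbitrarily small move of $x$ halves any bound on this measure.

**Theorem 6** *Let $X$ be a Hilbert space and let (1) be regular. Suppose that for every $p$ near $\bar p$ and every $d\in X$ the quotients*
$$\frac{(D_xf(p,x')-D_xf(p,x))\,d}{\|x'-x\|},\tag{4}$$
*with $x\ne x'$ in a fixed neighborhood of $\bar x$, form a relatively compact subset of $Y$. This holds automatically if $\dim Y<\infty$.*

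*Then there is $\delta>0$ such that, whenever $\|p-\bar p\|<\delta$, the points at which a shortest step exists are residual in $U=\{x:\|x-\bar x\|<\delta\}$.*

**Proof:** Choose $\rho_0>0$ with $3\rho_0\le r$, $6\gamma\rho_0^2\le r$ and $\kappa\gamma\rho_0\le1/8$. By Remark 3, choose $\delta\le\rho_0$ so that the compactness hypothesis applies and $\rho_p\le\rho_0$ on $U$ for $\|p-\bar p\|<\delta$. Fix such a $p$ and write $\rho=\rho_p$ and $f'=D_xf(p,\cdot)$.

Let $x,x+w\in U$ and $d\in\mathcal D_p(x)$ with $\|d\|\le2\rho_0$. The vector $y=L_{p,x+w}(x+d)-L_{p,x}(x+d)$ belongs to $L_{p,x+w}(x+d)+F(x+d)$, and
$$\|y\|\le\|(f'(x+w)-f'(x))d\|+\tfrac12\gamma\|w\|^2\le3\gamma\rho_0\|w\|\le r .$$
Lemma 2 gives $d'\in\mathcal D_p(x+w)$ with
$$\|d'-(d-w)\|\le\kappa\|(f'(x+w)-f'(x))d\|+\tfrac12\kappa\gamma\|w\|^2\le\|w\|.\tag{5}$$
Consequently $\rho$ is $2$-Lipschitz on $U$, and the sets
$$E(x,\varepsilon)=\{d\in\mathcal D_p(x):\|d\|\le\rho(x)+\varepsilon\}$$
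satisfy
$$E(x,\varepsilon)\subset E(x+w,\varepsilon+4\|w\|)+\mathbb B_{2\|w\|}(0)\qquad(0<\varepsilon\le\rho_0).\tag{6}$$

Let $U_b$ be the set of $x\in U$ for which some $E(x,\varepsilon)$, $\varepsilon>0$, is covered by finitely many balls of radii less than $b$. It is open by (6), and $U_{3\rho_0}=U$. We claim that $U_{b/2}$ is dense in $U_b$.

Let $x_*\in U_b$. By (6) there are an arbitrarily small ball $V\subset U$ about $x_*$, a number $\varepsilon_0\in(0,\rho_0]$ and vectors $d^1,\dots,d^m$ such that
$$E(x,\varepsilon_0)\subset\bigcup_i\mathbb B_b(d^i)\qquad(x\in V).$$
Let $\theta>0$ with $\theta^2\le\varepsilon_0$. By compactness, there are finitely many norm-one functionals $\lambda_j$ such that $\|y\|\le\max_j|\lambda_j(y)|+\theta$ for every quotient $y$ in (4) with $d\in\{d^1,\dots,d^m\}$.

Apply Lemma 4, on a ball in $V$ of radius at most $\theta$, to the map with coordinates $\rho$ and $\lambda_j(f'(\cdot)d^i)$, using the maximum norm. We obtain $\mathbb B_t(x)\subset V$ with $t\le\theta$, and a closed subspace $W=\ker T$ of finite codimension. For $w\in W$ with $\|w\|=t$,
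$$\rho(x+w)\ge\rho(x)-\theta t,\qquad \|(f'(x+w)-f'(x))d^i\|\le2\theta t .$$

Let $d\in E(x,\theta t)$. It is within $b$ of some $d^i$, so
$$\|(f'(x+w)-f'(x))d\|\le(2\theta+\gamma b)t.$$
Also $\|d\|\le\rho(x+w)+2\theta t$. Thus (5) gives
$$\|d\|-\|d-w\|\le(\kappa\gamma b+c\theta)t,\qquad c=2+2\kappa+\kappa\gamma .$$
Multiplying by $\|d\|+\|d-w\|\le4\rho_0+\theta$, we find
$$\langle d,w/t\rangle\le\theta/2+(\kappa\gamma b+c\theta)(2\rho_0+\theta/2).$$
As $\theta\to0$ the right side tends to $2\kappa\gamma\rho_0b\le b/4$. For small $\theta$, the projection of every $d\in E(x,\theta t)$ onto $W$ therefore has norm at most $b/3$. Since $W^\perp$ is finite-dimensional and $E(x,\theta t)$ is bounded, $x\in U_{b/2}$. This proves the claim.

By Baire's theorem, $\bigcap_nU_{1/n}$ is a dense $G_\delta$ in $U$. At each of its points, every norm-minimizing sequence in the closed set $\mathcal D_p(x)$ is totally bounded. Hence a shortest step exists. ∎

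### 3.2 Equations with no first step

A short example shows what can happen without compactness.

**Example 7** Let $X=\mathbb R\oplus\ell_2$, $Y=\ell_2$ and $q(a,w)=aw$. Fix $0<\alpha<1$, let $De_n=\frac n{n+1}e_n$, and put
$$H(a,w)=\{y:\ a+\|Dy\|^{1+\alpha}\ge0\}.$$
The sets $H^{-1}(y)$ are half-spaces whose position is locally Lipschitz in $y$, and (2) satisfies (H1)–(H3).

For $p=0$ the nonsolutions are the points with $t:=-a>0$. By (3), their steps are the pairs $(b,u)$ with
$$b+|b|^{1+\alpha}\|Du\|^{1+\alpha}\ge t.$$
If $u\ne0$, a suitable multiple of some $e_n$ has the same value of $\|Du\|$ and smaller norm. A shortest step must therefore be $(t,0)$. But $(t\cos\theta,\,t\sin\theta\,e_1)$ satisfies the inequality strictly for small $\theta>0$, so it can be shortened. Thus no nonsolution has a shortest step.

The following theorem gives the general form of this obstruction.

**Theorem 8** *Let $X$ be reflexive and let $q:X\to Y$ be quadratic. Suppose there are $\lambda_n$ in the unit ball of $Y^*$ such that*
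$$\lambda_n(q(d))\to0\ \text{ for all }d\in X,\qquad \|\lambda_n\circ B(\xi,\cdot)\|\not\to0\ \text{ for some }\xi\in X.\tag{7}$$
*Such a sequence exists whenever $X$ is separable and some operator $B(\xi,\cdot)$ is not compact.*

*Then there is an equation (2) satisfying (H1)–(H3) whose solution set for $p=0$ is a closed half-space with $0$ on its boundary. For $p=0$, no point of $\mathbb B_1(0)$ outside this half-space has a shortest step.*

**Proof:** Suppose first that $X$ is separable and $B(\xi,\cdot)$ is not compact. By Schauder's theorem there are $\mu_n$ in the unit ball of $Y^*$ for which the functionals $\mu_n\circ B(\xi,\cdot)$ are uniformly separated. After passing to a subsequence, $\mu_n$ converges pointwise on the separable set $q(X)$. Then $\lambda_n=(\mu_n-\mu_{n+1})/2$ satisfies (7).

Now assume (7). The vectors $\xi$ with $\|\lambda_n\circ B(\xi,\cdot)\|\to0$ form a proper closed subspace. The norm of a reflexive space is Fréchet differentiable on a dense set [11, Chapter 2]. We may therefore choose a unit vector $\xi$ outside that subspace at which the norm has a derivative $\ell$. Note that $\|\ell\|=\ell(\xi)=1$.

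Along a subsequence there are $c>0$ and unit vectors $u_n$ with $\lambda_n(B(\xi,u_n))\ge2c$. Put $v_n=u_n-\ell(u_n)\xi$. Since $\lambda_n(q(\xi))\to0$, after discarding finitely many terms we have
$$\ell(v_n)=0,\qquad\|v_n\|\le2,\qquad\lambda_n(B(\xi,v_n))\ge c .$$

The functions
$$m_n(t)=\sup_{\|d\|\le t}\big(\ell(d)+\lambda_n(q(d))\big),\qquad0\le t\le1,$$
vanish at $0$ and have Lipschitz constant at most $1+2\|B\|$. Passing to a further subsequence, we may assume that they converge uniformly to a function $m$.

By differentiability of the norm, $\omega(\theta):=\sup_n\|\xi+\theta v_n\|=1+o(\theta)$ as $\theta\downarrow0$. Testing with $d=t(\xi+\theta v_n)/\omega(\theta)$ and letting $n\to\infty$ gives $m(t)\ge t+2ct^2\theta+o(\theta)$. Hence
$$m(t)>t\qquad(0<t\le1).\tag{8}$$

Put $\varepsilon_n=\|m_n-m\|_\infty+1/n$ and define
$$\Phi(y)=\max\Big\{0,\ \sup_n(\lambda_n(y)-\varepsilon_n)\Big\},\qquad H(x)=\{y:\ \ell(x)+\Phi(y)\ge0\}.$$
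The function $\Phi$ is $1$-Lipschitz and $\Phi(0)=0$. Translation along $\xi$ shows that (H2) holds, and $H^{-1}(0)=\{\ell\ge0\}$. For every $n$, the vector $c^{-1}(\|x\|+\varepsilon_n)B(\xi,v_n)$ lies in $H(x)$, which gives (H3).

Let $J(d)=\ell(d)+\Phi(q(d))$ and $0<t\le1$. The supremum of $J$ on $\mathbb B_t(0)$ is at least $\lim_n(m_n(t)-\varepsilon_n)=m(t)$.

For a fixed $d\in\mathbb B_t(0)$, the numbers $\lambda_n(q(d))-\varepsilon_n$ tend to zero. So $\Phi(q(d))$ is either zero or one of these numbers. In the first case $J(d)\le t<m(t)$ by (8). In the second, $J(d)\le m_n(t)-\varepsilon_n<m(t)$ for some $n$. Thus $J$ does not attain its supremum on $\mathbb B_t(0)$.

Finally, let $\|x\|\le1$ and $\tau:=-\ell(x)>0$. By (3), $\mathcal D_0(x)=\{J\ge\tau\}$, and this set contains $\tau\xi$. A shortest step $d$ would have norm $t\in(0,1]$. Some $d'\in\mathbb B_t(0)$ then has $J(d')>J(d)\ge\tau$. Shrinking $d'$ slightly gives a step shorter than $d$, a contradiction. ∎

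**Corollary 9** *Let $X$ be a Banach space. Algorithm 1 with $\eta=1$ is locally well defined and convergent for every regular equation on $X$ if and only if $\dim X<\infty$.*

*If $\dim X=\infty$, there is an equation satisfying (H1)–(H3), with $f$ a polynomial of degree at most two, such that for $p=\bar p$ the nonsolutions accumulate at $\bar x$ and none of them in $\mathbb B_1(\bar x)$ has a shortest step.*

**Proof:** The finite-dimensional case is Remark 3.

If $X$ is not reflexive, James's theorem [8] gives $\ell\in X^*$ that does not attain its norm. Take $f(p,x)=\ell(x)-p$ and $F\equiv\{0\}$.

If $X$ is reflexive and infinite-dimensional, take $Y=X$, $q(x)=\ell_0(x)x$ with $0\ne\ell_0\in X^*$, and a weakly null sequence of unit vectors $\lambda_n\in X^*$. Then $\|\lambda_n\circ B(\xi,\cdot)\|\to|\ell_0(\xi)|/2$, so (7) holds and Theorem 8 applies. ∎

**Remark 10** In Example 7, the graph of $F$ has a $C^{1,\alpha}$ boundary near the origin, for any prescribed $\alpha<1$. No such example exists in Hilbert space with $\alpha=1$. The reason is the usual argument for prox-regular sets; compare [12].

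Indeed, if the boundary is $C^{1,1}$, the midpoint of two nearby graph points at distance $h$ is within $O(h^2)$ of the graph. By Lemma 2, the midpoint of two small steps $d,d'$ is then within $c\|d-d'\|^2$ of $\mathcal D_p(x)$, for a fixed $c$. If $\|d\|,\|d'\|\le R$, the parallelogram law gives
$$\Big(\frac1{8R}-c\Big)\|d-d'\|^2\le R-\rho_p(x).$$
Near $(\bar p,\bar x)$, every minimizing sequence is therefore Cauchy.

### 3.3 Equations with no second step

For one equation in Hilbert space, Theorem 6 guarantees many first steps. We now arrange that all of them end in a set from which no shortest step starts.

Let $X=\ell_2$ and $Q(x)=\langle Ax,x\rangle$, where $A\ne0$ is bounded and self-adjoint. Fix a unit vector $e$ with $Q(e)\ne0$ and a number $\sigma\in(0,1)$. Put $\varepsilon_k=2^{-k}\sigma/3$ for $k\ge1$.

Let $\nu$ belong to the essential spectrum of $A$, and put $C=A-\nu I$. Then $\|C\|\le2\|A\|$. Moreover, orthogonally to any finite set of vectors there are unit vectors $u$ with $\|Cu\|$ arbitrarily small. We can therefore choose an orthonormal family $\{u_{k,n}:k\ge1,\ n\ge0\}$, orthogonal to $e$, such that $\sum_n\|Cu_{k,n}\|^2\le\varepsilon_k^8$. Put
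$$v_k=u_{k,0},\qquad W_k=\overline{\operatorname{span}}\{u_{k,n}:n\ge1\},\qquad Z_k=\mathbb Rv_k\oplus W_k .$$
The restriction of $C$ to $Z_k$ is compact and has norm at most $\varepsilon_k^4$. In the rest of this section, a subscript $k$ on $x$, $z$ or $d$ denotes orthogonal projection onto $Z_k$.

Apply Lemma 5 in $Z_k$ with $N(w)=\varepsilon_k^{-4}\|Cw\|$, obtaining $K_k=K_k^+\cup K_k^-$. Define
$$\Gamma_k(y)=\big(\tfrac12-\operatorname{dist}(y,K_k^+)\big)_+-\big(\tfrac12-\operatorname{dist}(y,K_k^-)\big)_+ .$$
By (i), this function consists of disjoint conical peaks at $K_k^+$ and conical pits at $K_k^-$. Set
$$g(z)=\sum_{k\ge1}\Big(\varepsilon_k^2\langle v_k,z\rangle+\varepsilon_k^4\,\Gamma_k(\varepsilon_k^{-3}z_k)\Big).\tag{9}$$
The function $g$ is invariant under translation along $e$. Its Lipschitz constant is at most $\sum_k(\varepsilon_k^2+2\varepsilon_k)\le\sigma$.

**Lemma 11** *Let $x,z\in X$, $s\in\{1,-1\}$ and $0<\alpha\le\beta$. Put $\Delta(h)=\|z+h-x\|^2-\|z-x\|^2$. Suppose that for every $k$ and every $h\in Z_k$ with $\Delta(h)\le\alpha$,*
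$$s\big(g(z)-g(z+h)\big)\le\max\{\alpha\Delta(h),\beta\Delta(h)\}+\beta\|Ch\| .\tag{10}$$
*Then, for all sufficiently large $k$,*
$$z_k\in\varepsilon_k^3K_k\qquad\text{and}\qquad x_k\notin\varepsilon_k^3K_k .$$

**Proof:** Put $d=z-x$. Fix a large $k$, drop it from $\varepsilon_k,v_k,\Gamma_k,K_k$, and let $y=\varepsilon^{-3}z_k$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. For $h\in Z_k$,
$$\Delta(h)=2\langle d_k,h\rangle+\|h\|^2,\qquad\|Ch\|\le\varepsilon^4\|h\|,$$
$$g(z)-g(z+h)=-\varepsilon^2\langle v,h\rangle+\varepsilon^4\big(\Gamma(y)-\Gamma(y+\varepsilon^{-3}h)\big).$$

*The component $d_k$ is small.* Taking $h=-d_k$ in (10) gives
$$\alpha\|d_k\|^2\le(\varepsilon^2+\beta\varepsilon^4)\|d_k\|+\varepsilon^4.$$
Hence $\|d_k\|=O(\varepsilon^2)$.

*The point $y$ belongs to $K^{-s}$.* Take $h=\varepsilon^3u$ with $\|u\|\le3$. Then $|\Delta(h)|=O(\varepsilon^5)\|u\|$. For large $k$, dividing (10) by $\varepsilon^4$ gives
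$$s\big(\Gamma(y)-\Gamma(y+u)\big)\le O(\varepsilon)\|u\|\le\|u\|/12 .\tag{11}$$
By (ii), we may choose $u$ with $y+u\in K^{-s}$, where $s\Gamma=-1/2$. Thus $s\Gamma(y)\le-1/4$. It follows that
$$s\Gamma(y)=-\tfrac12+\|y-y^*\|$$
for some $y^*\in K^{-s}$ with $\|y-y^*\|\le1/4$. Now (11) with $u=y^*-y$ gives $\|u\|\le\|u\|/12$. Hence $y=y^*$, which is the first assertion.

*The point $\varepsilon^{-3}x_k$ does not belong to $K$.* Suppose that $\varepsilon^{-3}x_k=(a,w)\in K$, and write $y=(a',w')$.

If these points coincide, then $d_k=0$. By (ii) there is
$$h=-\frac{s\varepsilon^2}{2\beta}\,v+\varepsilon^3u,\qquad\|u\|\le3,$$
with $y+\varepsilon^{-3}h\in K^{-s}$. The left side of (10) is $\varepsilon^4/(2\beta)+O(\varepsilon^5)$. The right side is $\varepsilon^4/(4\beta)+O(\varepsilon^5)$. This is impossible for large $k$.

If the points are distinct, (i) gives
$$\theta:=\|w'-w\|^2-1>N(w'-w)\ge0.$$
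Use (iii) with $b=a'$ to choose $(a_n,w_n)\in K^{-s}$, and put $h_n=\varepsilon^3(a_n-a',\,w_n-w')$. With $k$ fixed and $n\to\infty$,
$$g(z)-g(z+h_n)\to0,\qquad\Delta(h_n)\to-\varepsilon^6\theta,\qquad\|Ch_n\|\to\varepsilon^7N(w'-w).$$
Thus (10) yields $0\le\varepsilon^6\theta(-\alpha+\beta\varepsilon)$. This is false once $\varepsilon<\alpha/\beta$. ∎

We can now prove the main result.

**Theorem 12** *Let $X=\ell_2$, let $Y$ be a Banach space, and let $q:X\to Y$ be a nonzero quadratic map. There is an equation (2) satisfying (H1)–(H3) with the following property.*

*Let $(p,x)$ be sufficiently close to $(0,0)$, and suppose that $x$ is not a solution for $p$. If a shortest step $d\in\mathcal D_p(x)$ exists, then $x+d$ is not a solution and $\mathcal D_p(x+d)$ has no shortest element.*

*If $Y=\mathbb R$, then $F$ is single-valued and Lipschitz on bounded sets.*

**Proof:** Choose a norm-one $\lambda\in Y^*$ with $Q:=\lambda\circ q\ne0$, and take $A$ and $e$ as above. Choose $\sigma\in(0,1)$ and $\delta>0$ so small that $16\|A\|\delta\le1$ and, for unit vectors $u$,
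$$\|u-e\|^2\le2\sigma+8\|A\|\delta\quad\Longrightarrow\quad\langle e,u\rangle\ge\tfrac12\ \text{ and }\ Q(u)\ne0 .\tag{12}$$
With $g$ from (9), put
$$\psi(x)=\langle e,x\rangle+g(x)-g(0),\qquad H(x)=\{y:\lambda(y)=\psi(x)\}.$$
We have $H^{-1}(y')=H^{-1}(y)+\lambda(y'-y)e$ and $\operatorname{dist}(p,H(x))=|\psi(x)-\lambda(p)|$. Hence (H1)–(H3) hold, and so does the assertion about $Y=\mathbb R$.

Let $R=\psi(x)-\lambda(p)$, and assume $0<|R|\le\delta$. This covers all nonsolutions with $(p,x)$ near $(0,0)$. Put $s=\operatorname{sign}R$ and
$$J(d)=s\big(\psi(x+d)-Q(d)-\lambda(p)\big).$$
By (3), the steps are the zeros of $J$. Since $J(0)=|R|>0$ and
$$J(-2Re)\le-|R|+4\|A\|R^2<0,$$
there is a step of length at most $2\delta$.

Suppose that $d$ is a shortest step. Put $t=\|d\|\in(0,2\delta]$ and $z=x+d$. Then
$$J\ge0=J(d)\quad\text{on }\mathbb B_t(0),\tag{13}$$
because a negative value would produce a shorter zero on a segment from the origin.

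Comparing $d$ with $-ste$ in (13) gives $s\langle e,d\rangle+t\le\sigma t+2\|A\|t^2$. Thus $u=-sd/t$ satisfies the hypothesis of (12). Consequently
$$c:=-s\langle e,d\rangle\in[t/2,t],\qquad0<|\psi(z)-\lambda(p)|=|Q(d)|\le4\|A\|\delta^2\le\delta .\tag{14}$$
In particular, $z$ is not a solution.

We next verify (10). Let $h\in Z_k$ with $\Delta:=\Delta(h)\le t^2/4$. Put
$$c'=\sqrt{c^2-\Delta},\qquad d'=d+h+s(c-c')e .$$
Since $h\perp e$, we have $\langle e,d'\rangle=-sc'$ and $\|d'\|=t$. It follows that $c+c'\in[t/2,2t]$ and $c-c'=\Delta/(c+c')$.

As $d$ and $d'$ have equal norms,
$$Q(d')-Q(d)=\langle Ch,d+d'\rangle+s(c-c')\langle Ce,d+d'\rangle .$$
The inequality $J(d')\ge J(d)$ therefore gives
$$s\big(g(z)-g(z+h)\big)\le\frac{1-\langle Ce,d+d'\rangle}{c+c'}\,\Delta+2t\|Ch\| .$$
Here $|\langle Ce,d+d'\rangle|\le4\|A\|t\le1/2$, so the coefficient of $\Delta$ lies in $[1/(4t),\,3/t]$. Thus (10) holds with
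$$\alpha=\min\{t^2/4,\,1/(4t)\},\qquad\beta=\max\{3/t,\,2t\}.$$

Lemma 11 shows that $z_k\in\varepsilon_k^3K_k$ for all large $k$. By (14), the whole argument also applies with $z$ as the starting point. If a shortest step existed at $z$, Lemma 11 would give $z_k\notin\varepsilon_k^3K_k$ for all large $k$, a contradiction. ∎

The solution mapping in this example is very simple. It satisfies $S(p)=S(0)+\lambda(p)e$ and has the linear selection $p\mapsto\lambda(p)e$.

Combining the three theorems gives the classification.

**Corollary 13** *Let $X=\ell_2$ and $f(p,x)=q(x)-p$, where $q(x)=B(x,x)$ is quadratic. Consider Algorithm 1 with $\eta=1$ for equations regular at $(0,0)$.*

*(a) Suppose $q=0$. For every such $F$ and every small $p$, the method reaches a solution in at most one step from a residual set of points near $0$.*

*(b) Suppose $q\ne0$ and every $B(\xi,\cdot)$ is compact. For every such $F$ and every small $p$, a shortest step exists on a residual set of points near $0$. For some such $F$ and every small $p$, no run from a nearby nonsolution makes two steps or reaches a solution.*

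*(c) Suppose some $B(\xi,\cdot)$ is not compact. For some such $F$ and $p=0$, no run from a nearby nonsolution makes even one step.*

**Proof:** The quotients (4) are the vectors $2B(u,d)$ with $\|u\|=1$. Theorem 6 therefore applies in (a) and (b). In (a), which is Stechkin's case, the linearization is exact. The remaining assertions are Theorems 12 and 8. ∎

Lemma 11 also applies to proximal steps. For these, results such as [1] provide one step from a dense set of starting points.

**Corollary 14** *There is a Lipschitz function $g:\ell_2\to\mathbb R$ such that, for all $x\in\ell_2$ and all $t_1,t_2>0$, if $z$ minimizes $g+\|\cdot-x\|^2/(2t_1)$, then $g+\|\cdot-z\|^2/(2t_2)$ has no minimizer.*

**Proof:** Take $g$ from (9) with $A=I$. A proximal step with parameter $t$ satisfies (10) with $s=1$ and $\alpha=\beta=1/(2t)$. By Lemma 11, the endpoint of one such step cannot be the starting point of another. ∎

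## 4 Concluding Remarks

Under the Lipschitz-like hypothesis, the assumption $\eta>1$ can be removed from the convergence theory for all equations on $X$ exactly when $X$ is finite-dimensional. In Hilbert space, generic existence of nearest points extends to the first Newton step under the compactness condition of Theorem 6. For quadratic maps on $\ell_2$ that condition is necessary and sufficient. Generic existence does not extend to the second step for any nonzero quadratic map on $\ell_2$, even for a single equation and even if both the starting point and the parameter may be chosen freely near the solution.

The function in Theorem 12 has conical singularities, and the proof uses them. We do not know whether the same behavior can occur for a real-valued $F$ of class $C^1$.
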